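\documentclass[envcountsame,runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Scen}{\mathcal{S}}

\begin{document}

\title{Coalition-Proof Fork Penalties for Proof-of-Work Need a Delay Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
How much can a proof-of-work protocol charge for mining a private fork? We consider protocols with non-negative rewards that pay proportionally to work when the network is instantaneous. Suppose that miners may join and leave, and that no coalition doing at most a fraction $\beta<1/2$ of the work can increase its share of rewards when delays are at most $\Delta$. We prove that private forks of duration $L$ can then cost as little as a fraction $O((L/\Delta)^\gamma)$ of the rewards at stake, with $\gamma=\gamma(\beta)>0$, even in an instantaneous network. With a smaller exponent, this holds even if only coalitions with an arbitrarily small constant fraction of the hash rate at every moment have to be deterred. So no such protocol both punishes forks and is an equilibrium for all delays, whatever its blocks contain.

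We also construct a scheme, for known bounds on delay and hash rate, which shows that the best price is $(L/\Delta)^{1-\Theta(1-2\beta)}$ for $\beta$ near $1/2$. Finally, the linear conflict penalty of Sliwinski and Wattenhofer is the only rule depending on the shape of the DAG alone under which, in every DAG, nobody can hurt others more than itself.
\end{abstract}

\section{Introduction}\label{sec:intro}

Attacks on Bitcoin \cite{nakamoto} tend to start in the same way: somebody mines in private for a while. A double-spender does so, and so does a selfish miner \cite{eyal}. A good reward scheme should make this expensive.

The difficulty is that a fork does not show who caused it. One side may have withheld its blocks, the other side may have ignored them, or the network may have been slow. Sliwinski and Wattenhofer \cite{sw} proposed not to look for the culprit at all. In their block DAG, both blocks of every conflicting pair pay the same penalty. A miner can then hurt others only by hurting itself as much, and a minority that does so loses share.

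Nothing in this argument mentions the speed of the network. Yet their scheme has a parameter that decides when a block is too late to count, and so do Fruitchains \cite{fruit} and Colordag \cite{colordag}. The parameter has to be tuned to the worst tolerated delay. In \cite{sw} the penalty must in turn shrink as the parameter grows, or rewards could become negative. A cautious designer thus ends up with forks that cost very little.

One might hope that this is a weakness of the particular designs. A better scheme could adapt to the actual delay, as DAG KNIGHT \cite{knight} does for ordering blocks. It could use timestamps, identities, or reports on who saw what and when. We show that none of this helps.

\subsection{The Price of a Fork}

Call a scheme {\it compatible} if it pays proportionally to work when there is no delay, and if no coalition doing at most a fraction $\beta$ of the work can increase its share when delays are at most $\Delta$. Both conditions may fail by an additive $\varepsilon$. Miners may join and leave.

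Now let an attacker mine private forks of duration $L$ in a network with no delay at all. The {\it price} of the attack is the attacker's loss, divided by what the work in the forks would have earned honestly. Paying every block the same amount is compatible for every $\Delta$, but the price is zero. We ask for the highest price that a compatible scheme can guarantee.

\subsection{Our Contribution}\label{sec:contrib}

Our negative results cover arbitrary protocols that take no outside input and compute non-negative rewards from the published messages. They assume nothing about consensus or about when rewards become final.

\begin{itemize}
\item Every compatible scheme admits an attack of price $O((L/\Delta)^\gamma+\varepsilon\Delta/L)$, where $\gamma>0$ and $\gamma\ge 1-6(1-2\beta)$ (Theorem \ref{thm:main}). This holds with synchronized clocks and an almost constant total hash rate.
\item A coalition with a small part of the total work might be a majority for a short time. Suppose the scheme only has to deter coalitions that hold at most a fraction $\beta$ of the hash rate {\it at every moment}, and that the total rate may vary by a factor $6/\beta$. For every $\beta>0$, the price is still $O((L/\Delta+\varepsilon)^{\gamma'})$ with $\gamma'>0$ (Theorem \ref{thm:small}). Hence a scheme that is compatible for all delays cannot guarantee any positive price (Corollary \ref{cor:none}).
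\item Suppose that rewards depend only on the shape of the DAG, and that in every DAG a coalition causing a conflict loses at least as much as everybody else together. Then the rewards are the linear conflict penalty of \cite{sw} (Theorem \ref{thm:unique}).
\item For each $\beta<1/2$, a concave penalty beats the price of order $L/\Delta$ that a linear one can afford. Given $L$, $\Delta$ and the hash rate up to a constant factor, we construct a compatible scheme with price $\Omega((L/\Delta)^{1-(1-2\beta)/4})$ and exponentially small $\varepsilon$ (Theorem \ref{thm:scheme}).
\end{itemize}

So the best price is polynomial in $L/\Delta$, and its exponent tends to $1$ as $\beta$ tends to $1/2$. We do not determine the exponent exactly. Our proofs need coalitions, as in the strong equilibrium sought in \cite{sw}, and do not cover schemes that only deter individual miners.

\subsection{Intuitive Overview}

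Section \ref{sec:model} defines protocols, compatibility and attacks.

Section \ref{sec:cheap} contains the negative results. The miners that are active during a fork could have caused it by ignoring the forker, so they must bear a part of its cost. The forker can stay away for longer and backdate its blocks, which spreads this burden over more miners. A coalition of the forker and the original victims would gain from that, unless the forker's own penalty grows by a constant factor. The penalty cannot grow beyond the entire reward, so it must have started small.

This argument uses coalitions that contain all miners visible at some time. In Subsection \ref{sec:small} we turn them into small minorities by adding many honest miners whose messages are delayed. These miners can lie about when they worked at no cost, so the scheme cannot react to their presence.

Section \ref{sec:rewards} characterizes the linear penalty and constructs the concave one. Section \ref{sec:related} covers related work.

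\section{Model and Preliminaries}\label{sec:model}

\subsection{Scenarios}

Time is continuous. A {\it scenario} consists of a finite length, a finite set of miners, a piecewise constant hash rate for each miner, and a network. A miner is {\it active} when its rate is positive. Its {\it work} is the integral of its rate, and $p_i$ is the fraction of all work done by miner $i$. For a vector $x$ and a set $A$ we write $x(A)=\sum_{i\in A}x_i$, and $\|x\|=\sum_i|x_i|$.

A message that $i$ sends at time $t$ reaches $j$ at time $d_{ij}(t)\in[t,t+\Delta]$. Each $d_{ij}$ is non-decreasing, $d_{ii}(t)=t$, and
\[ d_{ik}(t)\le d_{jk}(d_{ij}(t)). \]
So relaying is never faster than sending directly, and no miner can split the others by refusing to relay. A scenario is {\it instantaneous} if always $d_{ij}(t)=t$. We write $\Scen(\Delta,a,\lambda)$ for the scenarios whose total hash rate always lies in $[a,\lambda]$, where $a>0$.

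The negative results use only one kind of delay. An {\it outage} of a miner is an interval $[t_0,t_1)$ of length at most $\Delta$, and the outages of one miner are disjoint. Let $e_i(t)$ be the end of the outage of $i$ that contains $t$, or $t$ if there is none. For $i\ne j$ put $d_{ij}(t)=\max(e_i(t),e_j(t))$. These functions satisfy the conditions above. In all our constructions, any two outages are disjoint or nested.

\subsection{Protocols}

A {\it protocol} is any algorithm that a miner runs while active. It may use a synchronized clock, private randomness, persistent keys, and a random oracle queried at the miner's hash rate. It may broadcast arbitrary messages, finitely many in total, and it takes no other input. A miner that becomes active is handed the set of messages that arrived in its absence, without their arrival times. Simultaneous events are ordered by a fixed rule.

For the negative results, all we need to know about mining is that its outcome depends on which queries are made, and not on when they are made.

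\subsection{Rewards}

A {\it scheme} is a protocol together with a function that assigns non-negative rewards to keys, given all messages that are eventually published. The {\it share} $u_i$ of miner $i$ is its expected reward divided by the expected total reward, which we assume to be positive and finite. We write $u^S$ for the shares in scenario $S$ when everybody follows the protocol. The negative results use only that shares are non-negative, sum to one, and are determined by the distribution of the published messages and their authors.

\subsection{Action Space}

A deviating coalition knows the scenario. Its members may run any algorithm within their hash rates. They may listen and send while inactive, keep messages to themselves, and postpone the arrival of their own messages separately for each recipient. They cannot speed up the network, even among themselves.

\begin{definition}[Compatibility]\label{def:comp}
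Let $0<\beta<1/2$. A scheme is {\it $(\beta,\varepsilon)$-compatible} on a class of scenarios if the following holds in every sufficiently long scenario $S$ of the class.
\begin{enumerate}
\item If $S$ is instantaneous, then $\|u^S-p\|\le\varepsilon$.
\item No coalition $A$ with $p(A)\le\beta$ can increase its share by more than $\varepsilon$.
\end{enumerate}
It is {\it weakly} $(\beta,\varepsilon)$-compatible if the second condition is only required of coalitions that have at most a fraction $\beta$ of the total hash rate at every moment.
\end{definition}

We call the coalitions covered by the second condition {\it admissible}.

\begin{definition}[Attacks]\label{def:attack}
Consider an instantaneous scenario of $\Scen(\Delta,a,\lambda)$, and a coalition $X$ with at most a fraction $\beta$ of the hash rate at every moment. An {\it $L$-attack} is a deviation of $X$ that includes private forks in some fixed disjoint intervals of length $L$. In each of them, one member of rate at most $a$ runs the protocol as if it had an outage, while the miners outside $X$ have total rate at least $a$.

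If $f$ is the fraction of all work that is spent in these forks, the {\it price} of the attack is the decrease of the share of $X$, divided by $f$.
\end{definition}

A scheme {\it admits} attacks of a given price if they exist in arbitrarily long scenarios.

\subsection{Imitation}

A set $D$ of miners can {\it imitate} $S'$ in $S$ if it has a deviation in $S$ under which the published messages and their authors are distributed as in the honest execution of $S'$. The shares are then $u^{S'}$. Every superset of $D$ can do the same, with the additional members following the protocol.

\begin{lemma}\label{lem:imitate}
Let the networks of $S$ and $S'$ be given by outages that are pairwise disjoint or nested. Then $D$ can imitate $S'$ in $S$ in each of the following cases.
\begin{enumerate}
\item[(a)] $S'$ arises from $S$ by adding outages of members of $D$.
\item[(b)] $S'$ arises from $S$ by adding outages of one miner $i$. Every other miner that is active during such an outage is in $D$, or has an outage containing it.
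\item[(c)] $S$ and $S'$ differ only in the rate and outages of one miner $i\in D$. Each outage of $i$ in $S$ lies within one in $S'$. In both scenarios $i$ works only within the intervals that are its outages in $S'$, and in each of them it does equally much work in $S$ as in $S'$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a) and (b), the members of $D$ postpone their outgoing messages, and the processing of incoming ones, to the times given by $S'$. In (a) this covers all affected links. In (b) it leaves the links between $i$ and the miners outside $D$. A miner with a containing outage has the same arrival times in both scenarios. An inactive miner sends nothing, and is handed the same set when it next becomes active.

In (c), let $J$ be an outage of $i$ in $S'$. As outages are disjoint or nested, no message from another miner reaches $i$ in the interior of $J$ in $S'$. Whatever reaches it by the start of $J$ does so in $S$ too. So $i$ can simulate its behaviour during $J$ in $S'$ on a virtual clock, which it advances as it does the necessary work. For each recipient, all messages that $i$ sends during $J$ arrive in $S'$ at one common time, and in $S$ no later. Miner $i$ postpones the simulated messages to that time.
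\qed\end{proof}

\section{Short Forks Are Cheap}\label{sec:cheap}

Fix $0<\sigma<\beta<1/2$ and $a>0$. The forking miners will have rate $\sigma a$. Constants hidden in $O(\cdot)$ depend only on $\beta$ and $\sigma$.

\subsection{Windows}\label{sec:windows}

Take $0<b<1/2$ and an integer $M>(1-b)/b$, and put
\begin{equation}\label{eq:q}
q=1-\frac{b}{1-b}+\frac1M<1,\qquad \gamma=\frac{\log(1/q)}{\log M}\in(0,1).
\end{equation}

A {\it window} consists of $N=M^h$ consecutive {\it slots} of length $L$. Each slot has its own {\it crew}, a set of miners of total rate $a$ that is active in this slot only. One more miner $V$ has rate $\sigma a$ in one of the slots. We identify crews with slots, and write $R=\{V,1,\dots,N\}$ for the miners of the window.

We split $\{1,\dots,N\}$ into $M$ equal intervals, its {\it children}, and continue down to single slots. Below, $I$ and $J$ are intervals of this tree. A window can be in two kinds of states.
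\begin{itemize}
\item In state $v$, miner $V$ works in slot $v$ and has no outage.
\item In state $I$, miner $V$ works in the first slot of $I$ and has an outage covering exactly the slots of $I$.
\end{itemize}
Going from state $v$ to state $\{v\}$ is a private fork of length $L$. The vector $p$ does not depend on the state.

In our scenarios, any miner outside $R$ that is active during the window has an outage containing the window. Lemma \ref{lem:imitate} then gives three imitations.
\begin{enumerate}
\item[(I1)] $V$ can imitate state $I$ in state $\min I$, by forking.
\item[(I2)] The crews of $I$ can imitate state $I$ in state $\min I$, by shunning $V$.
\item[(I3)] $V$ can imitate state $J$ in state $I\subset J$, by backdating and withholding.
\end{enumerate}

For a state $s$, let $\ell^s=p-u^s$ be the vector of losses. For $A\subseteq R$ put
\[ \psi^s(A)=\ell^s(A)-b\,\ell^s(R). \]
The next lemma says that whoever causes a loss must bear a fraction $b$ of it.

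\begin{lemma}\label{lem:pad}
Suppose $A\subseteq R$ can imitate state $s'$ in state $s$. Let $B$ be a random set of miners outside $R$ that contains each of them with probability $b$, such that $A\cup B$ is always admissible. Then $\psi^{s'}(A)\ge\psi^s(A)-\varepsilon$.
\end{lemma}
\begin{proof}
We have $u^{s'}(A\cup B)\le u^s(A\cup B)+\varepsilon$. In either state, the mean of $u(B)$ is $b(1-u(R))$. So $u(A)-b\,u(R)$ increases by at most $\varepsilon$.
\qed\end{proof}

\subsection{Penalties Must Grow}

\begin{lemma}[Growth Lemma]\label{lem:growth}
Let real vectors $\ell^I$ on $R$ be given for all intervals $I$ of the tree, and let $e,K\ge0$. Suppose that
\begin{enumerate}
\item[(i)] $\psi^I(A)\ge-e$ whenever $V\in A$ or $I\subseteq A$,
\item[(ii)] $\psi^J(A)\ge\psi^I(A)-e$ whenever $I\subset J$ and $V\in A$,
\item[(iii)] $\ell_V^{\{1,\dots,N\}}\le K$.
\end{enumerate}
Then $\frac1N\sum_{v}\ell_V^{\{v\}}\le KN^{-\gamma}+4e/(1-q)$.
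\end{lemma}
\begin{proof}
Write $F_I=\ell^I_V$ and $T_I=\ell^I(R)$. Let $I$ be a child of $J$. By (ii) for $A=\{V\}\cup I$, and then (i) for $A=I$,
\[ F_J+\ell^J(I)-bT_J\ \ge\ F_I+\psi^I(I)-e\ \ge\ F_I-2e. \]
Let $\bar F$ be the average of $F_I$ over the $M$ children of $J$. Averaging gives
\[ \bar F\le F_J+\ell^J(J)/M-bT_J+2e. \]
Condition (i) in state $J$, for $A=R\setminus J$ and for $A=R\setminus\{V\}$, gives
\[ \ell^J(J)\le(1-b)T_J+e\qquad\text{and}\qquad F_J\le(1-b)T_J+e. \]
Using these two bounds in turn,
\[ \bar F\le F_J-(1-q)(1-b)T_J+3e\le F_J-(1-q)(F_J-e)+3e\le qF_J+4e. \]
Apply this on each of the $h$ levels, starting from (iii), and note that $q^h=N^{-\gamma}$.
\qed\end{proof}

\begin{theorem}[Short Forks Are Cheap]\label{thm:main}
For every $\beta$ there is $\gamma\in(0,1)$ with $\gamma\ge1-6(1-2\beta)$ such that the following holds. If a scheme is $(\beta,\varepsilon)$-compatible on $\Scen(\Delta,a,(1+\sigma)a)$, then for every $L\le\Delta$ it admits $L$-attacks by a single miner of price at most
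\[ O\big((L/\Delta)^\gamma+\varepsilon\Delta/L\big). \]
\end{theorem}
\begin{proof}
Choose a rational $b\in(0,\beta)$, and $M$ and $\gamma$ as in \eqref{eq:q}. The claimed bound on $\gamma$ is trivial for $\beta\le5/12$. Otherwise take $b>1/3$ and $M=2$. Then $2q\le1+4(1-2b)$, so $\gamma\ge1-\frac{4}{\ln2}(1-2b)$. This is at least $1-6(1-2\beta)$ if $b$ is close enough to $\beta$.

Let $N$ be the largest power of $M$ with $NL\le\Delta$, and let $\omega=2/(\beta-b)$. A {\it period} consists of a window followed by a stretch of length $\omega NL$. In this stretch $m$ further miners are active, each with rate $a/m$, where $bm$ is an integer. The scenario repeats the period arbitrarily often, with the same miners and the same state. Imitations are carried out in every period. Note that $p_V=\Theta(1/N)$.

Let $B$ be a uniformly random set of $bm$ of the further miners. Then $p(R\cup B)\le2/\omega+b=\beta$, so Lemma \ref{lem:pad} applies to every $A\subseteq R$.

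We check the conditions of Lemma \ref{lem:growth} with $e=2\varepsilon$ and $K=p_V$. The states $v$ are instantaneous, so $|\psi^v(A)|\le\|\ell^v\|\le\varepsilon$. Together with (I1) and (I2) this gives (i). Condition (ii) follows from (I3), and (iii) holds because shares are non-negative.

So $\ell_V^{\{v\}}\le p_VN^{-\gamma}+O(\varepsilon)$ for some slot $v$. In state $v$, let $V$ fork in each period. The price is
\[ (\ell_V^{\{v\}}-\ell_V^v)/p_V\le N^{-\gamma}+O(\varepsilon N), \]
and $\Delta/(ML)<N\le\Delta/L$.
\qed\end{proof}

The proof uses non-negativity only in (iii). If miners post collateral, so that $V$ can lose $k$ times its proportional share, the first term of the bound is multiplied by $k$. For small $\varepsilon$, a constant price therefore needs collateral of order at least $(\Delta/L)^\gamma$ times the reward.

\subsection{Small Coalitions}\label{sec:small}

The coalitions in (I2) are all that is active for a while. A designer might dismiss them, since consensus protocols do not withstand temporary majorities either. This does not save the scheme.

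\begin{theorem}\label{thm:small}
There is $\gamma'>0$, depending only on $\beta$ and $\sigma$, such that the following holds. If a scheme is weakly $(\beta,\varepsilon)$-compatible on $\Scen(\Delta,a,6a/\beta)$, then for every $L\le\Delta$ it admits $L$-attacks of price at most $O((L/\Delta+\varepsilon)^{\gamma'})$.
\end{theorem}

We give the proof in the appendix. The attacker withholds a small amount of work for a long time. For all the scheme knows, this work was done by an honest majority that was cut off during any one of many windows. That one sacrifice makes many short forks cheap.

Letting $\Delta\to\infty$ and $\varepsilon\to0$ gives the following.

\begin{corollary}[A Delay Bound Is Necessary]\label{cor:none}
Let $\beta>0$ be arbitrarily small. Suppose a scheme is weakly $(\beta,\varepsilon)$-compatible on $\Scen(\Delta,a,6a/\beta)$ for every $\Delta$ and every $\varepsilon>0$. Then for all $L,\eta>0$ it admits $L$-attacks of price at most $\eta$.
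\end{corollary}

The length from which Definition \ref{def:comp} applies may depend on $\Delta$ and $\varepsilon$. So the corollary also covers schemes that take time to learn the delay.

\section{Reward Schemes}\label{sec:rewards}

We now turn to the protocol of \cite{sw}. A miner references all blocks it knows, and broadcasts each block as soon as it mines or receives it. Reachability by references is a partial order on the blocks, where we leave out the genesis block. Two blocks {\it conflict} if they are incomparable. The blocks conflicting with $v$ form its conflict set $X(v)$.

\subsection{Hurting Other Players}

Suppose $v<w$ and no block lies between them. Deleting this one relation leaves a partial order with one more conflict. Either owner could have brought this about, by withholding $v$ or by omitting the reference.

Consider a rule that assigns real rewards to the elements of each partial order on $n\ge2$ blocks, and is invariant under isomorphism. It has the {\it hurting property} if under every such deletion, every set of blocks containing $v$ or $w$ loses at least as much as its complement. This is the principle of \cite{sw}, required of all DAGs.

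\begin{theorem}\label{thm:unique}
A rule has the hurting property if and only if it pays every block $v$ the amount $r-c|X(v)|$, for constants $r$ and $c\ge0$.
\end{theorem}
\begin{proof}
Such rules clearly have the property. Conversely, consider a deletion. If a set contains exactly one of $v$ and $w$, so does its complement, and each bears half of the total loss. Hence $v$ and $w$ lose the same non-negative amount, and all other rewards stay the same.

Let a block $v$ have $i$ blocks below it and $j$ above it. Perform deletions not involving $v$ for as long as possible. This changes neither $i$ and $j$ nor the reward of $v$. At the end every covering pair involves $v$, so the order is determined by $i$ and $j$. The reward is thus a function $\varphi(i,j)$.

Let $i+j\le n-2$. Take incomparable blocks $v$ and $w$, put $i$ blocks below $w$ and $j$ other blocks above $v$, and leave the rest isolated. Adding $v<w$ is the reverse of a deletion, so
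\[ \varphi(0,j+1)-\varphi(0,j)=\varphi(i+1,0)-\varphi(i,0). \]
Taking $i=0$, the left side is a constant $c\ge0$. Now repeat the construction with the $j$ blocks lying above $w$ as well. This gives $\varphi(i+1,j)-\varphi(i,j)=c$. So $\varphi(i,j)=\varphi(0,0)+c(i+j)$, and $|X(v)|=n-1-i-j$.
\qed\end{proof}

\subsection{Concave Penalties}

For $\beta<1/2$ the hurting property is more than we need, and the slack can be spent on higher prices. In this subsection a miner of rate $\rho$ finds blocks as a Poisson process of rate $\rho$. Fix $a\le\lambda$ and $1/a\le L\le\Delta$, and put
\[ \theta=\frac{1-2\beta}{4},\qquad \mu=\frac{1-2\beta}{16},\qquad k=aL,\qquad Y_0=1+\frac{4\lambda\Delta}{k}. \]
Define $Y$ by $Y^{1-\theta}=2\mu^{-2}Y_0^{1-\theta}$, and let $c=\mu/(2Y)^{1-\theta}$.

A {\it weighting} gives each pair of distinct blocks a number $t_{vw}=t_{wv}\in[0,1]$. It determines {\it loads} $y_v\ge1$ and {\it penalties} $\pi_v(t)$ by
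\begin{equation}\label{eq:load}
y_v=1+\frac1k\sum_{w}t_{vw}\,y_w^{-\theta},\qquad \pi_v(t)=c\,(y_v^{1-\theta}-1).
\end{equation}
In the variables $\log y_v$ the first equation is a $\theta$-contraction in the maximum norm, so it has a unique solution. A heavily loaded block pays less for a further conflict, and it also weighs less on its opponents.

It remains to cap the loads. Let $\chi(y)=\min(1,\max(0,2-y/Y))$. Given numbers $x_v\in[0,1]$, put $t_{vw}=x_vx_w$ for conflicting pairs and $t_{vw}=0$ otherwise. By Brouwer's theorem, we can choose them so that $x_v=\chi(y_v)$ for all $v$. Fix such a choice for every DAG.

\begin{definition}[Rewards]\label{def:rewards}
Each published block $v$ is paid $1-\pi_v(t)$, where $t$ is the weighting just chosen for the DAG of all published blocks.
\end{definition}

If $y_v\ge2Y$, then $x_v=0$ and so $y_v=1$, which is absurd. Hence all rewards lie in $[1-\mu,1]$.

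\begin{lemma}\label{lem:weights}
Let $t\le t'$ be weightings that differ only on pairs meeting a set $B$ of blocks, and let $\delta=\pi(t')-\pi(t)$. Then $\delta(B)-b\sum_v\delta_v\ge\mu\|\delta\|$ for all $b\in[0,\beta+\mu]$. In particular, $\|\delta\|\le\frac1\mu\sum_{v\in B}\pi_v(t')$.
\end{lemma}

\begin{theorem}\label{thm:scheme}
The scheme of Definition \ref{def:rewards} is $(\beta,7e^{-2\lambda\Delta/3})$-compatible on $\Scen(\Delta,a,\lambda)$. Every $L$-attack has price at least $c_\beta\,(aL/(\lambda\Delta))^{1-\theta}$, where $c_\beta>0$ depends only on $\beta$.
\end{theorem}

Both proofs are in the appendix. The scheme serves to show how tight Theorem \ref{thm:main} is. We do not claim that its rewards become final in bounded time, or that they can be computed efficiently.

\begin{corollary}\label{cor:tight}
Let $\lambda=(1+\sigma)a$, $1/a\le L\le\Delta$ and $\varepsilon=7e^{-2\lambda\Delta/3}$. The highest price that a $(\beta,\varepsilon)$-compatible scheme on $\Scen(\Delta,a,\lambda)$ can guarantee against all $L$-attacks is
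\[ \Omega\big((L/\Delta)^{1-(1-2\beta)/4}\big)\qquad\text{and}\qquad O\big((L/\Delta)^{\gamma}\big), \]
where $\gamma>0$ and $\gamma\ge1-6(1-2\beta)$.
\end{corollary}
\begin{proof}
Since $\Delta/L\le\lambda\Delta$, we have $\varepsilon\Delta/L=O(L/\Delta)$. Now combine Theorems \ref{thm:main} and \ref{thm:scheme}.
\qed\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Penalizing Forks}

The conflict set, the linear penalty and the hurting principle are due to Sliwinski and Wattenhofer \cite{sw}. They assume a known delay, within which less than one block is expected. Conflux also penalizes blocks by the size of their conflict sets, with a fixed cutoff \cite{conflux}. Colordag \cite{colordag} combines symmetric penalties with random colors, and is an equilibrium except with small probability for any known delay bound. Fruitchains \cite{fruit} is approximately fair but does not charge for short forks. Mueller-Frank, Pan and Tamuz \cite{inertial} obtain an exact equilibrium under Bitcoin's own rewards, in a model without delay. All of these analyze particular designs. We are not aware of an earlier bound on the price of forks that holds for all protocols.

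\subsection{Impossibility Results}

Zhang and Preneel \cite{zhang} observed that the designs they evaluated either reward attackers or punish honest miners. Karakostas, Kiayias and Zacharias \cite{kkz} note that withholding cannot be told apart from benign delay. Such indistinguishability alone does not give our results, because symmetric penalties do not need to tell the two apart. It is also known that a miner can profit from controlling other miners' connections \cite{nayak}. Our model excludes this.

When participation is uncertain, consensus itself needs a delay bound \cite{rethinking,cap}. Budish, Lewis-Pye and Roughgarden \cite{budish} show that attackers large enough to break consistency cannot be punished selectively under dynamic availability or partial synchrony. We require neither consistency nor selective punishment, and our coalitions can be arbitrarily small.

We borrow three ideas. A group of miners that is cut off, and so looks absent, appears in \cite{rethinking,cap}. Shifting a participant in time goes back to lower bounds for clock synchronization \cite{lundelius}. Averaging over subgroups that are asked to carry a shared cost resembles the arguments against cross-monotonic cost sharing in \cite{imm}.

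\subsection{Axiomatic Approaches}

Chen, Papadimitriou and Roughgarden \cite{chen} and Leshno and Strack \cite{leshno} characterize proportional rewards as a function of hash rates. This motivates the first condition of Definition \ref{def:comp}. Theorem \ref{thm:unique} is a characterization in the same spirit for the treatment of forks.

\section{Conclusions}

Penalizing both sides of a fork removes the need to know who caused it. It does not remove the need to know how slow the network can be. With non-negative proportional rewards and miners that come and go, resisting coalitions under delays up to $\Delta$ forces forks of length $L$ to be polynomially cheap in $L/\Delta$. As the tolerated coalitions approach one half, the best exponent approaches that of the linear conflict penalty.

The exact exponent is open. So is the question of whether a constant price is possible when the set of miners and their hash rates never change, or when only individual miners have to be deterred.

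\section*{Appendix}
\appendix

\section{Moving Rewards Has a Cost}

\begin{lemma}\label{lem:move}
Suppose $D$ can imitate $S'$ in $S$, and let $x=u^S(D)-u^{S'}(D)$. Suppose the other miners can be split into $Q\ge1$ classes, each of which is admissible together with $D$. Then $x\ge-\varepsilon$ and
\[ |x|+\sum_{i\notin D}|u_i^{S'}-u_i^S|\le(2Q+2)(x+2\varepsilon). \]
\end{lemma}
\begin{proof}
The set $D$ is admissible, so $x\ge-\varepsilon$ and $|x|\le x+2\varepsilon$. Joining $D$ with those members of one class whose shares increase shows that they gain at most $x+\varepsilon$ in total. So the gains outside $D$ sum to some $G\le Q(x+\varepsilon)$. As shares sum to one, the losses outside $D$ sum to $G-x\le G+\varepsilon$. Add the three bounds and use $\varepsilon\le x+2\varepsilon$.
\qed\end{proof}

\section{Proofs}

\paragraph{\bf Proof of Theorem \ref{thm:small}.}
{\itshape If a scheme is weakly $(\beta,\varepsilon)$-compatible on $\Scen(\Delta,a,6a/\beta)$, it admits $L$-attacks of price at most $O((L/\Delta+\varepsilon)^{\gamma'})$.}

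\begin{proof}
We measure rates in units of $a$. Take an integer $m$ with $\sigma+2/m\le\beta$, and let $\omega=\lceil4/\beta\rceil$. Use $b=1/m$ in \eqref{eq:q}, and put $\gamma'=\gamma/6$. Let $N$ be the largest power of $M$ with $N^6(L/\Delta+\varepsilon)\le1$.

We may assume that $N$ exists and is at least $\omega m$. Otherwise the claimed bound is a constant. An attack has price at most $1/f$, so it suffices to let one miner of rate $\sigma$ fork half of the time against miners of total rate $1$.

\smallskip\noindent{\it The scenarios.}
A period consists of $W=N^4$ windows, and so has length $N^5L\le\Delta$. Window $w$ has its own miners $R_w$, among them $V_w$. Each crew consists of $m$ miners of rate $1/m$. As before, the period is repeated arbitrarily often with the same miners, and everything we do is done in each period.

There are also $\omega m$ {\it hidden} miners. A hidden miner is either {\it spread}, with rate $1/(mW)$ throughout, or {\it placed in} a window, with rate $1/m$ in that window only. Its work is the same either way. The total rate always lies in $[1,1+\sigma+\omega]\subseteq[1,6/\beta]$. When all hidden miners are spread, their joint rate is $\omega/W\le1/m$.

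Each $V_w$ does a fraction $s=\Theta(N^{-5})$ of the work. The hidden miners together do a fraction $O(Ns)$.

For Lemma \ref{lem:move} we use the following $O(1)$ classes: for each $i\le m$ the $i$-th members of all crews, the set of all $V_w$, and each hidden miner by itself. We apply it with three kinds of sets $D$: one $V_w$; one hidden miner; or some of the $V_w$ together with all hidden miners, when these are spread. In each case $D$ and one class have rate at most $\sigma+2/m\le\beta$ at every moment, as required.

Choose the slot $v_w$ of each $V_w$ independently and uniformly. Independently, choose a uniformly random order $w_1,w_2,\dots$ of the windows. Let $S^*$ be the instantaneous scenario with these slots and all hidden miners spread. For $0\le j\le n:=N^2$, obtain $S_j$ from $S^*$ as follows. Every hidden miner gets one outage per period, covering the period, and each of $V_{w_1},\dots,V_{w_j}$ gets an outage covering its slot.

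The attacker $X$ consists of $V_{w_1},\dots,V_{w_n}$ and the hidden miners. It imitates $S_n$ in $S^*$, which is an $L$-attack with $f=ns$. We bound its expected loss along $S^*,S_0,S_1,\dots,S_n$. Fix $j<n$ and write $w=w_{j+1}$.

\smallskip\noindent{\it Step 1: window $w$ is paid almost proportionally.}
The set $D$ consisting of $V_{w_1},\dots,V_{w_j}$ and the hidden miners can imitate $S_j$ in $S^*$. It loses at most its entire share in $S^*$, which is $O(ns)+\varepsilon$. By Lemma \ref{lem:move} and proportionality in $S^*$,
\[ \sum_{i\notin D}|u_i^{S_j}-p_i|=O(ns+\varepsilon). \]
Given $S_j$, the window $w$ is uniform among at least $W/2$ windows that are disjoint from $D$. Conditioning on the event $v_w=v$, which has probability $1/N$, increases the mean of a non-negative variable by a factor of at most $N$. Since $Nn/W=1/N$, for each slot $v$,
\begin{equation}\label{eq:step1}
\E\Big[\sum_{i\in R_w}|u_i^{S_j}-p_i|\ \Big|\ v_w=v\Big]=O(s/N+\varepsilon).
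\end{equation}

\smallskip\noindent{\it Step 2: it does not matter when the hidden miners work.}
In $S_j$ or $S_{j+1}$, place the hidden miners in window $w$ one after another. By Lemma \ref{lem:imitate}(c), the miner being moved can imitate its move in both directions. So it loses at most $\varepsilon$, and by Lemma \ref{lem:move} the vector of shares changes by $O(\varepsilon)$ in norm. The same bound holds for all $\omega m$ moves together.

\smallskip\noindent{\it Step 3: one more fork is cheap.}
Start from $S_j$ with all hidden miners placed in $w$, and vary the state of window $w$. The imitations (I1)--(I3) are available, since the outages of the hidden miners contain the window.

Partition the miners outside $R_w$ into sets $B_1,\dots,B_m$. The set $B_i$ contains $\omega$ hidden miners and the $i$-th member of each crew of the other windows. The set $B_1$ also contains all other miners $V_{w'}$. During window $w$ the total rate is at least $\omega$, and $R_w\cup B_i$ has rate at most $2+\omega/m\le\beta\omega$. At other times it has rate at most $\sigma+1/m\le\beta$. So $R_w\cup B_i$ is admissible, and Lemma \ref{lem:pad} applies to every $A\subseteq R_w$, with $B$ a uniformly random $B_i$.

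For each state, average the loss vector on $R_w=\{V,1,\dots,N\}$ over the order of the windows and the slots of the other windows. These choices are independent of $v_w$. The inequalities of Lemma \ref{lem:pad} are linear, so they hold for the averages. By \eqref{eq:step1} and Step 2, the averaged vectors satisfy $\|\ell^v\|=O(s/N+\varepsilon)$ for each $v$. Hence Lemma \ref{lem:growth} applies with $K=s$ and $e=O(s/N+\varepsilon)$, and as $\gamma<1$,
\[ \frac1N\sum_v\big(\ell_V^{\{v\}}-\ell_V^v\big)\le O(sN^{-\gamma}+\varepsilon). \]
By Step 2, the left side differs by $O(\varepsilon)$ from the expected loss of $V_w$ between $S_j$ and $S_{j+1}$.

\smallskip\noindent{\it Step 4: summing up.}
The miner $V_w$ can imitate $S_{j+1}$ in $S_j$. So Step 3 and Lemma \ref{lem:move} give
\[ \E\|u^{S_{j+1}}-u^{S_j}\|=O(sN^{-\gamma}+\varepsilon). \]
The hidden miners can imitate $S_0$ in $S^*$, so by the same lemma $X$ loses $O(Ns+\varepsilon)$ between these two scenarios. The expected price is therefore at most
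\[ \frac{O(Ns+\varepsilon)+n\cdot O(sN^{-\gamma}+\varepsilon)}{ns}=O(1/N+N^{-\gamma}+\varepsilon N^5)=O(N^{-\gamma}), \]
using $\varepsilon N^6\le1$. Some outcome of the random choices does at least as well. By the choice of $N$, we have $N^{-\gamma}=O((L/\Delta+\varepsilon)^{\gamma/6})$.
\qed\end{proof}

\paragraph{\bf Proof of Lemma \ref{lem:weights}.}
{\itshape If $t\le t'$ differ only on pairs meeting $B$, and $\delta=\pi(t')-\pi(t)$, then $\delta(B)-b\sum_v\delta_v\ge\mu\|\delta\|$ for $b\in[0,\beta+\mu]$.}

\begin{proof}
Move linearly from $t$ to $t'$, and denote derivatives by a dot. Put $z_v=y_v^{-\theta}\dot y_v$, so that $\dot\pi_v=c(1-\theta)z_v$. Differentiating \eqref{eq:load} gives $z=g-\theta Pz$, where
\[ g_v=\frac1k\sum_w\dot t_{vw}\,y_v^{-\theta}y_w^{-\theta},\qquad P_{vw}=\frac{t_{vw}\,y_v^{-\theta}}{k\,y_w}. \]
The matrix $P$ is non-negative, and its column $w$ sums to $(y_w-1)/y_w<1$. So the linear system is invertible, which justifies differentiating by the implicit function theorem. Moreover, as $\theta\le1/4$,
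\[ \|z\|\le\frac{\|g\|}{1-\theta}\le\frac43\|g\|,\qquad \|z-g\|\le\theta\|z\|\le\frac{1-2\beta}{3}\|g\|. \]
Each pair contributes the same non-negative amount to $g$ at both of its ends, and one end of each contributing pair is in $B$. Hence $g(B)\ge\|g\|/2$, and
\[ z(B)-b\sum_vz_v\ge\Big(\frac12-b\Big)\|g\|-\|z-g\|\ge(1-2\beta)\Big(\frac12-\frac1{16}-\frac13\Big)\|g\|\ge\mu\|z\|. \]
Integrating proves the inequality. For the second claim, take $b=0$ and use $\pi(t)\ge0$.
\qed\end{proof}

\paragraph{\bf Proof of Theorem \ref{thm:scheme}.}
{\itshape The scheme is $(\beta,7e^{-2\lambda\Delta/3})$-compatible on $\Scen(\Delta,a,\lambda)$, and every $L$-attack has price at least $c_\beta(aL/(\lambda\Delta))^{1-\theta}$.}

\begin{proof}
In an instantaneous scenario, honest blocks form a chain and each is paid $1$. So the shares are exactly proportional.

Let a coalition with at most a fraction $\beta$ of the work deviate. Couple the honest and the deviating execution so that the same miners find blocks at the same times, and identify corresponding blocks. Let $A$ be the coalition's blocks, and $Z\subseteq A$ those it never publishes. Let $\bar n$ be the expected number of all blocks.

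Information cannot travel faster than by a direct message. So a conflict of the honest execution remains a conflict if both blocks are published. Direct messages between honest miners are unaffected, so every new conflict meets $A$.

The coalition's honest share is some $b\le\beta/(1-\mu)\le\beta+\mu$. For a vector $\xi$ on the blocks put $\Phi(\xi)=\xi(A)-b\sum_v\xi_v$, and note that $|\Phi(\xi)|\le\|\xi\|$. Let $t$ and $t'$ be the weightings of the two executions, with $t'=0$ on pairs meeting $Z$. The coalition's share decreases by exactly
\begin{equation}\label{eq:share}
\frac{\E\big[\Phi(\pi(t')-\pi(t))+(1-b)|Z|\big]}{\text{expected total reward under the deviation}}.
\end{equation}
The denominator lies between $(1-\beta)(1-\mu)\bar n\ge\frac{15}{32}\bar n$ and $\bar n$.

\smallskip\noindent{\it Compatibility.}
Let $G$ be the set of blocks with more than $4\lambda\Delta$ conflicts in the honest execution. There, conflicting blocks are mined within time $\Delta$ of each other. The number of other blocks mined that close to a given block is Poisson with mean at most $2\lambda\Delta$. By the Chernoff bound, $\E|G|\le\bar n\,e^{-2\lambda\Delta/3}$.

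Obtain $t_1$ from $t$, and $t_2$ from $t'$, by giving weight zero to all pairs meeting $G$. Penalties under $t$ and $t'$ are at most $\mu$, so by Lemma \ref{lem:weights},
\begin{equation}\label{eq:crowded}
\|\pi(t)-\pi(t_1)\|\le|G|,\qquad\|\pi(t')-\pi(t_2)\|\le|G|.
\end{equation}
Under $t$, blocks outside $G$ have load at most $Y_0<Y$. So $t_1$ equals $1$ on all honest conflicts that avoid $G$, and $0$ elsewhere. Let $t_0=\min(t_1,t_2)$. Under $t_0$ and $t_1$, all penalties are at most $\delta_0=c(Y_0^{1-\theta}-1)$.

Let $U$ be the set of blocks with load above $Y$ under $t'$. Their penalties are at least $\delta_1=c(Y^{1-\theta}-1)$, and $2\mu^{-2}\delta_0\le\delta_1\le\mu$.

The weightings $t_0\le t_1$ differ only on pairs meeting $U\cup Z$. By Lemma \ref{lem:weights},
\begin{equation}\label{eq:relief}
\|\pi(t_1)-\pi(t_0)\|\le\delta_0(|U|+|Z|)/\mu.
\end{equation}
The weightings $t_0\le t_2$ differ only on new conflicts, which meet $A$. By Lemma \ref{lem:weights} and \eqref{eq:crowded},
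\begin{equation}\label{eq:cost}
\Phi(\pi(t_2)-\pi(t_0))\ge\mu\|\pi(t_2)-\pi(t_0)\|\ge\mu\big((\delta_1-\delta_0)|U|-|G|\big).
\end{equation}
We have $\mu(\delta_1-\delta_0)\ge\delta_0/\mu$ and $\delta_0/\mu\le1/2\le1-b$. Adding \eqref{eq:crowded}--\eqref{eq:cost}, the expression in brackets in \eqref{eq:share} is at least $-3|G|$. So the share increases by at most $\frac{32}{5}e^{-2\lambda\Delta/3}$.

\smallskip\noindent{\it Price.}
In an instantaneous scenario $t=0$. By Lemma \ref{lem:weights} and \eqref{eq:share}, the attacker's share decreases by at least $\mu\,\E\|\pi(t')\|/\bar n$.

Consider one fork. Let it have $i$ blocks, and let $j$ blocks be mined outside the coalition in the same interval. All $ij$ pairs conflict. Suppose that $i\le4k$ and $j\ge k/2$. We claim that at least $i/16$ of these $i+j$ blocks have load at least $9/8$.

This is clear if at least $k/4$ of the $j$ blocks have load at least $2$. Otherwise at least $k/4$ of them have load below $2\le Y$, and so have $x_w=1$ and $y_w^{-\theta}\ge1/2$. Then every block $v$ of the fork either has load above $Y$, or has $x_v=1$ and load at least $1+1/8$. This proves the claim.

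The numbers $i$ and $j$ are independent Poisson variables with $\E i\le k\le\E j$, and $k\ge1$. So $\Pr[j\ge k/2]\ge1-e^{-1/8}$ by the Chernoff bound. Also, by Markov's inequality,
\[ \E[i\cdot\mathbf 1_{i\le4k}]=\E i\cdot\Pr[i\le4k-1]\ge\tfrac23\,\E i. \]
A block of load at least $9/8$ has penalty $\Omega(c)$. The forks occupy disjoint intervals and contain $f\bar n$ blocks in expectation. Hence $\E\|\pi(t')\|=\Omega(cf\bar n)$, and the price is $\Omega(\mu c)$. Finally, $c\ge\mu^3/(4Y_0^{1-\theta})$ and $Y_0\le5\lambda\Delta/(aL)$.
\qed\end{proof}

\end{document}
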